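\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\grad}{\nabla}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Cheb}{\mathsf{T}}

\title{Worst-Case Stationarity Rates of Entropy Control Methods in Reinforcement Learning: An Exponential Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning for reasoning language models relies on entropy control, either through an entropy bonus or through covariance-based penalties such as KL-Cov. Lei and Baehr \cite{lei} give both methods the same convergence rate, $O(1/T)$ for the squared gradient norm after $T$ steps. This paper determines how far these two bounds can be improved for tabular softmax policies with exact gradients. Entropy regularization with a fixed coefficient has a trajectory of polynomial length, so its rate improves to $O(1/T^2)$ with a polynomial constant. Annealed KL-Cov also has rate $O(1/T^2)$, but its constant is exponential: with $n$ binary decision states and step size $\eta$, the worst case for large $T$ is $4^n/(\eta T)^2$ up to a factor $O(n)$. The lower bound comes from a training trajectory that counts through a Gray code. Along it the reward increases while the entropy of one state recovers and collapses $2^{n-1}$ times. For small step sizes, this example attains the rate $1/(\eta T)$ with only $O(\log(\eta T))$ states. For one-token problems with at most $K$ tokens, a second construction gives the sharp rate $\min\{1/(\eta T),K^2/(\eta T)^2\}$ at a constant step size.
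\end{abstract}

\section{Introduction}
\label{sec:intro}
Policy gradient training of language models tends to make the policy nearly deterministic, after which progress slows \cite{cui}. The classical remedy adds an entropy bonus to the objective \cite{williams}. A newer one, KL-Cov \cite{cui}, acts only on the few tokens that contribute most to the covariance between log-probability and advantage. It pulls their probabilities toward those of the policy that generated the data.

Lei and Baehr \cite{lei} compare the two remedies under the tabular softmax parameterization. Their Theorem~VII.2 bounds the smallest squared gradient norm of the entropy-regularized objective over $T$ steps by $O(1/T)$. Their Theorem~VII.3 states the same rate for KL-Cov with an annealed coefficient, measured on the unregularized objective. Since the rates agree, their comparison turns on bias and stability, and it favors KL-Cov.

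The rate $O(1/T)$ is the generic one for smooth nonconcave maximization and uses no other property of softmax policies. It therefore leaves open whether either bound is attained, and whether the two methods are equally fast. This paper answers both questions with an analysis that:
\begin{enumerate}
\item Improves the rate of entropy regularization to $O(1/T^2)$. The constant is polynomial in the problem size, the initial logits and the inverse coefficient (Theorem~\ref{thm:reg}).
\item Shows that the corresponding constant for annealed KL-Cov on $n$ binary decision states is $4^n$, up to a factor $O(n)$ (Theorems~\ref{thm:upper} and~\ref{thm:gray}). In particular, its $1/T$ exponent cannot be improved with a polynomial constant, uniformly in the step size.
\item Gives a polynomial constant for KL-Cov when every prefix has its own logits, and proves it optimal for one-token responses (Theorems~\ref{thm:upper} and~\ref{thm:cheb}).
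\end{enumerate}

The results for KL-Cov include plain softmax policy gradient as a special case. The separation is also visible in the entropy itself. Its total variation during training is polynomially bounded under a fixed entropy bonus, and can be exponential under annealed KL-Cov.

\subsection*{Paper Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:found} contains three basic lemmas. Sections~\ref{sec:reg} and~\ref{sec:cov} treat the two methods, and Section~\ref{sec:compare} compares them. Section~\ref{sec:discussion} describes the limits of the results, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

\subsection{Convergence of Softmax Policy Gradient}
Agarwal et al.\ \cite{agarwal} proved global convergence when all states are possible starting states. Mei et al.\ \cite{mei} obtained suboptimality $\Theta(1/T)$ without regularization and a linear rate with an entropy bonus. Liu, Li and Wei \cite{liu} extended these results to larger step sizes. Such results give fast decay on each fixed problem, but their constants depend on how small certain action probabilities become during training. Our upper bounds involve no such quantity and need no assumption on the initial state distribution. Other recent work accelerates training by changing the parameterization \cite{labbi} or gating the update \cite{osband}.

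\subsection{Lower Bounds}
Li et al.\ \cite{li} showed that reaching a near-optimal policy can take exponential time. Huang et al.\ \cite{huang} proved an exponential lower bound for a single prompt, with or without KL regularization to the base model. These examples are slow because the gradient becomes extremely small at a suboptimal policy. A lower bound for stationarity needs the opposite behavior, since the gradient must stay large at every iteration. The $1/T$ rate is known to be optimal over all smooth functions \cite{carmon}, but the hard functions there are not softmax objectives.

\subsection{Exponentially Long Improvement Paths}
The Gray code structure in our main example goes back to Klee and Minty \cite{klee}. The decision process is a variant of those that Melekopoglou and Condon \cite{condon} used against simple policy iteration, where a pivot rule chooses which state to update. Exponentially long paths also occur in Nesterov's Chebyshev--Rosenbrock functions \cite{overton} and in fictitious play for potential games \cite{anagnostides}. Our contribution is to show that simultaneous softmax gradient updates follow such a path, with no pivot rule and without slowing down.

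\subsection{Proof Techniques}
Statewise monotone improvement is a standard tool \cite{agarwal,liu}; we prove the version that we need. Weighted sums of sorted coordinates are used as potentials in consensus theory \cite{hendrickx}. Counting near-critical values is the idea behind quantitative Sard theorems \cite{yomdin}. We pass from flows to iterations by the usual summation of transported local errors \cite{hairer}.

\section{Preliminaries and Notation}
\label{sec:prelim}

\subsection{Reinforcement Learning Formulation}
A \emph{problem} is a finite acyclic Markov decision process with an initial distribution. Every episode reaches a terminal state within $H$ steps and then receives a reward $r\in[0,1]$. State $s$ has $K_s\le K$ actions, and it is a \emph{decision state} if $K_s\ge2$. The total number of actions at decision states is $P$. A problem is a \emph{prefix tree} if its states are prompt--prefix pairs and each action appends a token.

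The letters $c,C$ denote positive absolute constants that may change between occurrences. Unmarked norms are Euclidean.

\subsection{Softmax Policies and Their Gradients}
The policy is $\pi(a|s)\propto\exp(z_{s,a})$, with one logit for each pair $(s,a)$. Let $R_0$ be the largest initial difference between two logits of the same state. Write $d(s)$ for the probability of visiting $s$, and $\Hcal_s$ for the entropy of $\pi(\cdot|s)$. For $\alpha\ge0$ put
\begin{equation}
J_\alpha=\E_\pi[r]+\alpha\Hcal,\qquad \Hcal=\sum_s d(s)\Hcal_s,\qquad J=J_0 .
\end{equation}
For episodes of fixed length, averaging the entropy over positions as in \cite{lei} only rescales $\alpha$.

The soft values are given by $V=r$ at terminal states and by
\[
Q(s,a)=\E[V(s')\mid s,a],\qquad V(s)=\sum_a\pi(a|s)\bigl(Q(s,a)-\alpha\log\pi(a|s)\bigr).
\]
They lie in $[0,\bar V]$, where $\bar V=1+\alpha H\log K$. The advantage $A=Q-\alpha\log\pi-V$ has mean zero under $\pi(\cdot|s)$, and the policy gradient theorem \cite{agarwal,mei} reads
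\begin{equation}
\frac{\partial J_\alpha}{\partial z_{s,a}}=d(s)\,\pi(a|s)\,A(s,a).
\label{eq:grad}
\end{equation}

\subsection{The Two Methods}
\emph{Entropy regularization} is the iteration $z_{t+1}=z_t+\eta\grad J_\alpha(z_t)$ with $\alpha>0$. \emph{KL-Cov} is the iteration
\begin{equation}
z_{t+1}=z_t+\eta\grad J(z_t)+e_t,\qquad
e_t(s,a)=-\eta\beta_t\,\omega_t(s,a)\bigl(\pi_t(a|s)-\pi_{\mathrm{old}}(a|s)\bigr).
\label{eq:klcov}
\end{equation}
Here $\beta_t\ge0$, and $\pi_{\mathrm{old}}$ is the policy of an iterate $z_{\mathrm{old}}$ that is at most $D$ steps old, where $D\ge1$. This is the update of \cite[Theorem~VI.2]{lei}, with the visitation factor in \eqref{eq:grad} retained. There $\omega_t$ indicates the tokens of largest covariance. All our bounds hold for arbitrary, adaptively chosen weights $\omega_t(s,a)\in[0,1]$. We write $\bar\beta_T=T^{-1}\sum_{t<T}\beta_t$ and call the schedule \emph{annealed} if $\beta_t\to0$.

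\begin{assumption}[Step Size for KL-Cov]
\label{ass:step}
The gradient of $J$ is $L$-Lipschitz, $\eta\le1$, $\eta DL\le1/4$, and $\eta D\beta_t\le1/4$ for all $t$.
\end{assumption}

As in \cite{lei}, each method is measured on its own objective:
\begin{equation}
G_T^{\mathrm{reg}}=\min_{0\le t<T}\|\grad J_\alpha(z_t)\|^2,\qquad
G_T^{\mathrm{cov}}=\min_{0\le t<T}\|\grad J(z_t)\|^2 .
\end{equation}

\section{Foundations of Stationarity Rates}
\label{sec:found}

\subsection{Monotone Improvement}
Entropy regularization improves the value of every state, and KL-Cov improves the expected reward.

\begin{lemma}[Statewise Improvement]
\label{lem:mono}
If $\eta\alpha\le1$, every soft value $Q(s,a)$ is nondecreasing along the iterates of entropy regularization.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

\begin{lemma}[Ascent Under KL-Cov]
\label{lem:ascent}
Under Assumption~\ref{ass:step}, with $g_t=\grad J(z_t)$,
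\[
\|z_t-z_{\mathrm{old}}\|\le2\eta D\|g_t\|,\qquad
\|e_t\|\le\eta^2D\beta_t\|g_t\|,\qquad
J(z_{t+1})-J(z_t)\ge\tfrac{\eta}{2}\|g_t\|^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ascent}.
\end{proof}

\subsection{Near-Critical Values}
The gradient of $J$ can be small only when $J$ is close to one of finitely many numbers.

\begin{lemma}[Location of Plateaus]
\label{lem:critical}
For every softmax policy $\pi$, some deterministic policy $\pi'$ satisfies $|J(\pi')-J(\pi)|\le\sqrt P\,\|\grad J\|$. On a prefix tree with one prompt,
\[
\sum_y\pi(y)^2\bigl(r(y)-J(\pi)\bigr)^2\le H\|\grad J\|^2,
\]
where $y$ ranges over complete responses.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

\section{Traditional Entropy Regularization}
\label{sec:reg}
The usual argument bounds the sum of the squared gradient norms. With an entropy bonus, the sum of the norms themselves is bounded.

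\begin{theorem}[Polynomial Trajectory Length]
\label{thm:reg}
Let $\alpha>0$ and $\eta\alpha\le1$, and put
\[
\ell=\Bigl(R_0+\frac3\alpha+3H\log K\Bigr)\sum_s\binom{K_s}{2}.
\]
On every problem, entropy regularization satisfies
\begin{equation}
\sum_{t\ge0}\|z_{t+1}-z_t\|_1\le\ell,\qquad
G_T^{\mathrm{reg}}\le\frac{\ell^2}{(\eta T)^2},\qquad
\sum_{t\ge0}\sum_s\bigl|\Hcal_s(z_{t+1})-\Hcal_s(z_t)\bigr|\le\ell\log K .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

The bonus makes the logits track the targets $Q/\alpha$. These targets are monotone and bounded, so the logits cannot travel far.

\begin{remark}[Optimality of the Exponent]
Take one state with two actions and zero reward, and let $\alpha\eta T\ge1$. Choose the initial logit gap $R_0\ge2$ so that $R_0e^{-R_0}=1/(6\alpha\eta T)$. While the gap $x$ lies in $[R_0-1,R_0]$, each step decreases it by at most $2\eta\alpha xe^{-x}<1/T$. It therefore stays in this interval for $T$ steps. The gradient norm there is at least $\alpha xe^{-x}/4$, so $G_T^{\mathrm{reg}}\ge c/(\eta T)^2$, with $R_0$ only logarithmic in $T$.
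\end{remark}

\section{Covariance-Based Entropy Control}
\label{sec:cov}

\subsection{An Improved Upper Bound}
KL-Cov also has a $1/T^2$ rate, uniformly over rewards and initial policies.

\begin{theorem}[Stationarity Rate of KL-Cov]
\label{thm:upper}
Under Assumption~\ref{ass:step},
\begin{equation}
G_T^{\mathrm{cov}}\le\min\Bigl\{\frac{2}{\eta T},\ \Bigl(\frac{21\,\kappa N}{\eta T}\Bigr)^2\Bigr\},
\end{equation}
where $\kappa=\sqrt P$ and $N$ is the number of deterministic policies. On a prefix tree, one may instead take $\kappa=\sqrt H$ and let $N$ be the number of prompt--response pairs.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The general bound allows for a plateau at every deterministic policy. We next show that a single run can meet all of them.

\subsection{An Exponentially Long Trajectory}

\begin{definition}[Two-Lane Problem]
\label{def:lane}
Fix $n\ge1$, $b\in(2,3]$ and $\lambda\in(0,1]$. Each layer $k=1,\dots,n+1$ has an upper and a lower state, and the episode starts uniformly in layer~$1$. For $k\le n$, the upper state has two actions, $+$ and $-$. Action $\pm$ leads to the next upper state with probability $\frac12\pm\frac1b$, and otherwise to the next lower state. The lower state has one action, which leads to each state of the next layer with probability $\frac12$. Layer $n+1$ is terminal, with reward $\lambda$ in the upper state and $0$ in the lower state.
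\end{definition}

Let $x_k$ be half the difference between the logits of $+$ and $-$ in layer $k$. We will see that $J$ is an increasing affine function of $f_n$, where
\begin{equation}
f_0=0,\qquad f_k=(b^{k-1}+f_{k-1})\tanh x_k .
\label{eq:f}
\end{equation}
Under the gradient flow of $f_k$, the coordinate $x_k$ always increases. The earlier coordinates follow the gradient flow of $f_{k-1}$ at the signed speed $\tanh x_k$. They run backward while $x_k<0$ and then retrace the same path forward. Each layer thus doubles the trajectory, and the signs of $x_1,\dots,x_n$ run through the reflected Gray code.

\begin{theorem}[Exponential Lower Bound]
\label{thm:gray}
There are absolute constants $c,C>0$ with the following property. Let $n\ge1$ and $b\in(2,3]$, and put $\delta=(b-2)/(b-1)$ and $\Lambda=(C/\delta^3)^n$. Suppose that
\[
\eta D\le c,\qquad T\ge\Lambda,\qquad \eta T\ge C(2b)^n .
\]
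Then there are $\lambda\in(0,1]$ and initial logits with $R_0\le Cn$ for the two-lane problem such that every run of KL-Cov with $\sup_t\eta D\beta_t\le1/4$ and $\eta D\bar\beta_T\le1/\Lambda$ satisfies Assumption~\ref{ass:step} and has the following properties.
\begin{enumerate}
\item $G_T^{\mathrm{cov}}\ge c\,4^n/(\eta T)^2$.
\item By step $T$, the entropy of the first decision state has risen from below $0.05$ to above $0.6$, and fallen below $0.05$ again, $2^{n-1}$ times.
\end{enumerate}
Both conclusions also hold for entropy regularization, with $G_T^{\mathrm{reg}}$ in place of $G_T^{\mathrm{cov}}$, if $\alpha\eta T\le1/\Lambda$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gray}.
\end{proof}

\subsection{The Sharp Rate for One Token}
For one prompt and one-token responses, Theorem~\ref{thm:upper} gives $O(K^2/(\eta T)^2)$. To match it, we place the rewards at the zeros of a Chebyshev polynomial. A policy with a Cauchy profile then travels through the tokens in order of reward while keeping its shape.

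\begin{theorem}[One-Token Lower Bound]
\label{thm:cheb}
There are absolute constants $c,K_0>0$ with the following property. Let $\eta D\le c$ and $K_0\le K\le\sqrt{\eta T}$. There are a one-token problem with $K$ tokens and an initial policy such that every run of KL-Cov with $\sup_t\eta D\beta_t\le1/4$ and $\eta D\bar\beta_T\le1/K$ satisfies
\begin{equation}
G_T^{\mathrm{cov}}\ge c\,K^2/(\eta T)^2 .
\end{equation}
For all $t<T$, the entropy stays between two positive absolute constants.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cheb}.
\end{proof}

For such schedules, the worst case over at most $K$ tokens is therefore $\Theta(\min\{1/(\eta T),K^2/(\eta T)^2\})$. In particular, on the order of $\sqrt{\eta T}$ tokens are necessary and sufficient for the $1/T$ bound to be attained.

\section{Comparative Theoretical Analysis}
\label{sec:compare}
We now compare the methods on problems with $n\ge2$ binary decision states, horizon at most $n$, and $R_0\le Cn$. For KL-Cov, the worst case is taken over those problems that satisfy Assumption~\ref{ass:step}.

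\begin{corollary}[Exponential Separation]
\label{cor:sep}
Fix $\eta$ and $D$ with $\eta D\le c$, a coefficient $0<\alpha\le1/\eta$, and an annealed schedule with $\sup_t\eta D\beta_t\le1/4$. For every selection rule and all sufficiently large $T$,
\begin{equation}
\sup G_T^{\mathrm{reg}}\le\frac{Cn^2(n+1/\alpha)^2}{(\eta T)^2},\qquad
\frac{c\,4^n}{(\eta T)^2}\le\sup G_T^{\mathrm{cov}}\le\frac{882\,n\,4^n}{(\eta T)^2}.
\end{equation}
The total variation of the statewise entropies is $O(n^2+n/\alpha)$ under entropy regularization, and can exceed $2^{n-1}$ under KL-Cov. If $\beta_t$ decays polynomially, these statements hold from some $T=2^{O(n)}$ onward, with the implied constant depending on $\eta$ and the schedule.
\end{corollary}

\begin{corollary}[Limits of Improvement]
\label{cor:limit}
\leavevmode
\begin{enumerate}
\item For every bounded schedule and every $\eta\le n^{-Cn}/(D(1+\sup_t\beta_t))$, there are a time $T$ with $\eta T=\Theta(4^n)$ and a problem as above with $G_T^{\mathrm{cov}}\ge c/(\eta T)$. Hence no bound $G_T^{\mathrm{cov}}\le\operatorname{poly}(P,H,R_0,L)\,(\eta T)^{-1-\gamma}$ with $\gamma>0$ holds for all admissible step sizes.
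\item In Theorem~\ref{thm:reg}, $\ell$ cannot be replaced by a polynomial in $P$, $H$, $R_0$ and $\log(1/\alpha)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For both corollaries, see Appendix~\ref{app:cor}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Scope of the Results}
The results concern exact gradients and the stationarity measure of \cite{lei}. They do not say that entropy regularization reaches a higher reward, since its gradient can be small on a suboptimal plateau. Clip-Cov, the gradient detachment method of \cite{cui}, is not covered. As usual for worst-case bounds, the hard problems depend on $T$. They do not depend on the schedule or the selection rule.

The exponential example uses the fact that different histories share logits. By Theorem~\ref{thm:upper}, it cannot occur on a prefix tree of polynomial size. Random transitions are not essential, however. Since \eqref{eq:f} is multilinear in the variables $\tanh x_k$, the same objective arises from a deterministic reward on $n$ binary tokens whose logits depend only on position.

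\subsection{Remaining Gaps}
The two bounds for KL-Cov in Corollary~\ref{cor:sep} differ by a factor of order $n$. We show that some power of $1/\alpha$ is needed in Theorem~\ref{thm:reg}, but we do not determine the best one. Finally, the full rate $1/(\eta T)$ with logarithmically many states is proved only for small step sizes. At a fixed step size, with polynomially decaying $\beta_t$, Corollary~\ref{cor:sep} gives $T^{-2+\gamma}$ for some $\gamma>0$ with that many states.

\section{Conclusion}
\label{sec:conclusion}
The common $O(1/T)$ bound for entropy regularization and KL-Cov hides an exponential difference between them. Both rates improve to $O(1/T^2)$. The constant is polynomial under a fixed entropy bonus, whereas under annealed KL-Cov it can be as large as the square of the number of deterministic policies. The persistent term that biases entropy regularization also rules out exponentially long oscillations of the policy.

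\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:mono}}
\label{app:mono}
\begin{proof}
Fix a state. Let $\Delta_a=\eta d(s)\pi_aA_a$, $Z=\sum_a\pi_ae^{\Delta_a}$ and $\pi'_a=\pi_ae^{\Delta_a}/Z$. Since $-\log Z\le(1-Z)/Z$ and $1-e^{\Delta}\le-\Delta$,
\[
\KL(\pi'\|\pi)=\sum_a\pi'_a\Delta_a-\log Z\le\frac1Z\sum_a\pi_a\Delta_a(e^{\Delta_a}-1).
\]
Together with $\sum_a\pi_aA_a=0$, this gives
\[
\sum_a\pi'_a(Q_a-\alpha\log\pi'_a)-V
=\sum_a\pi'_aA_a-\alpha\KL(\pi'\|\pi)
\ge\frac1Z\sum_a\pi_a(A_a-\alpha\Delta_a)(e^{\Delta_a}-1).
\]
Every term is nonnegative, because $A_a-\alpha\Delta_a=(1-\eta\alpha d(s)\pi_a)A_a$ and $\eta\alpha\le1$. Thus the new policy improves each state when evaluated with the old $Q$. Backward induction from the terminal states shows that no $V(s)$ or $Q(s,a)$ decreases.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ascent}}
\label{app:ascent}
\begin{proof}
Assume inductively that $\|z_{j+1}-z_j\|\le\frac54\eta\|g_j\|$ for $j<t$. Smoothness gives $\|g_{j+1}\|\ge(1-\frac{5}{16D})\|g_j\|$. By Bernoulli's inequality, $\|g_j\|\le\frac{16}{11}\|g_t\|$ for $\max\{0,t-D\}\le j<t$. Summing at most $D$ steps gives $\|z_t-z_{\mathrm{old}}\|\le\frac{20}{11}\eta D\|g_t\|$.

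The softmax Jacobian is symmetric, with absolute row sums $2\pi_a(1-\pi_a)\le\frac12$. Softmax is therefore $\frac12$-Lipschitz, and
\[
\|e_t\|\le\eta^2D\beta_t\|g_t\|\le\tfrac14\eta\|g_t\|.
\]
This closes the induction. Finally,
\[
J(z_{t+1})-J(z_t)\ge\tfrac34\eta\|g_t\|^2-\tfrac L2\cdot\tfrac{25}{16}\eta^2\|g_t\|^2\ge\tfrac\eta2\|g_t\|^2. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:critical}}
\label{app:critical}
\begin{proof}
Draw a deterministic policy by sampling $\pi'(s)\sim\pi(\cdot|s)$ independently at every state. The performance difference identity \cite{kakade} states that
\[
J(\pi')-J(\pi)=\sum_sd_{\pi'}(s)A^\pi(s,\pi'(s)).
\]
By acyclicity, $d_{\pi'}(s)$ is independent of $\pi'(s)$ and has mean $d_\pi(s)$. Hence \eqref{eq:grad} gives $\E|J(\pi')-J(\pi)|\le\|\grad J\|_1\le\sqrt P\|\grad J\|$.

On a prefix tree with one prompt, the advantages along a response $y$ sum to $r(y)-J(\pi)$. By Cauchy--Schwarz,
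\[
\sum_y\pi(y)^2(r(y)-J)^2\le H\sum_{s,a}A(s,a)^2\sum_{y\text{ through }(s,a)}\pi(y)^2 .
\]
The inner sum is at most $(d(s)\pi(a|s))^2$, so \eqref{eq:grad} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}
\label{app:reg}
\begin{proof}
Fix a state with $k=K_s$ actions, and let $g$ be its block of $\grad J_\alpha$. Put $v_a=Q(s,a)-\alpha z_{s,a}$ and $\bar v=\sum_a\pi_av_a$. Then $g_a=d(s)\pi_a(v_a-\bar v)$ and $\sum_ag_a=0$. Consider the potential
\[
\Psi(v)=\sum_{a<a'}|v_a-v_{a'}|=\sum_a(2\operatorname{rk}(a)-k-1)v_a,
\]
where $\operatorname{rk}$ ranks the coordinates of $v$ in increasing order. We split an iteration into the change of $z$ and the change of $Q$.

The change of $z$ moves $v$ along $v-\tau\alpha\eta g$ for $0\le\tau\le1$. Because $\alpha\eta d(s)\pi_a\le1$, no coordinate crosses the fixed number $\bar v$. Hence, for $\tau<1$, every coordinate with $g_a>0$ ranks above every coordinate with $g_a<0$. Let $m$ be a half-integer that separates these ranks. On each interval of $\tau$ with constant ranking,
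\[
\frac{d\Psi}{d\tau}=-2\alpha\eta\sum_a(\operatorname{rk}(a)-m)g_a\le-\alpha\eta\|g\|_1 .
\]
So this part of the iteration decreases $\Psi$ by at least $\alpha\eta\|g\|_1$.

The change of $Q$ increases $\Psi$ by at most $(k-1)\sum_a|\Delta Q(s,a)|$. By Lemma~\ref{lem:mono}, these increases sum to at most $k(k-1)\bar V$ over all iterations. Initially $\Psi\le\binom k2(\bar V+\alpha R_0)$, and $\Psi$ is never negative. Therefore
\[
\alpha\eta\sum_t\|g_t\|_1\le\binom k2(3\bar V+\alpha R_0).
\]
Summing over states proves the length bound. The rate follows from $\eta T\sqrt{G_T^{\mathrm{reg}}}\le\ell$. The entropy bound follows from $|\partial\Hcal_s/\partial z_{s,a}|=\pi_a|\log\pi_a+\Hcal_s|\le\log K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
\begin{proof}
Summing the last inequality of Lemma~\ref{lem:ascent} gives the bound $2/(\eta T)$.

Put $\gamma_t=\|\grad J(z_t)\|$. As $J$ is $L$-smooth with values in $[0,1]$, we have $\gamma_t^2\le2L$, and so $\eta\gamma_t\le1$. Consider first a general problem or a prefix tree with one prompt. Lemma~\ref{lem:critical} provides fixed numbers $v_1,\dots,v_N$ and, for each $t$, a probability vector $p$ with
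\[
\sum_ip_i^2(v_i-J(z_t))^2\le\kappa^2\gamma_t^2 .
\]
In the general case, $p$ is a point mass. For $\varepsilon>0$, define the increasing function
\[
\Phi(x)=\sum_{i=1}^N\arctan\frac{x-v_i}{\kappa\varepsilon}.
\]
If $0\le x-J(z_t)\le\eta\gamma_t^2/2$, the triangle inequality gives $\sum_ip_i^2(x-v_i)^2\le\frac94\kappa^2\gamma_t^2$. By Cauchy--Schwarz,
\[
\Phi'(x)=\sum_i\frac{\kappa\varepsilon}{\kappa^2\varepsilon^2+(x-v_i)^2}
\ge\frac{\kappa\varepsilon}{\sum_ip_i^2\bigl(\kappa^2\varepsilon^2+(x-v_i)^2\bigr)}
\ge\frac{\varepsilon}{\kappa(\varepsilon^2+\frac94\gamma_t^2)} .
\]
By Lemma~\ref{lem:ascent}, step $t$ therefore increases $\Phi(J)$ by at least $\eta\min\{\gamma_t^2,\varepsilon^2\}/(6.5\kappa\varepsilon)$. The range of $\Phi$ has length $\pi N$, so
\begin{equation}
\sum_t\min\{\gamma_t^2,\varepsilon^2\}\le21\kappa N\varepsilon/\eta .
\label{eq:count}
\end{equation}

For a prefix tree with several prompts, $J$ is a sum of functions of disjoint blocks of logits. The argument applies to each summand, with its rewards multiplied by the probability of its prompt. The function $u\mapsto\min\{u,\varepsilon^2\}$ is subadditive, so summing over prompts gives \eqref{eq:count} again.

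If $G_T^{\mathrm{cov}}>0$, take $\varepsilon^2=G_T^{\mathrm{cov}}$ in \eqref{eq:count}. This yields $\varepsilon\le21\kappa N/(\eta T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gray}}
\label{app:gray}
Throughout this subsection,
\[
\sigma_k=\tanh x_k,\qquad u_k=1-\sigma_k^2,\qquad w_k=b^{k-1}+f_{k-1},\qquad
F(x)=\int_0^x\cosh^2y\,dy=\tfrac12(x+\sinh x\cosh x).
\]
Induction in \eqref{eq:f} gives $|f_k|\le(b^k-1)/(b-1)$. Hence
\begin{equation}
\max\{1,\delta b^{k-1}\}\le w_k\le2b^{k-1},\qquad
\frac{\partial f_n}{\partial x_k}=u_kw_k\prod_{i>k}\sigma_i,\qquad
\Bigl|\frac{\partial^2f_n}{\partial x_j\partial x_k}\Bigr|\le4b^{\min\{j,k\}-1}.
\label{eq:basic}
\end{equation}
In particular, the flow $\dot x=\grad f_n(x)$ exists for all real times. We prove three lemmas about it.

\begin{lemma}[Gradient Lower Bound]
\label{lem:floor}
At every point, $\|\grad f_n\|^2\ge\frac37\sech^4x_1$.
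\end{lemma}
\begin{proof}
Put $\tilde w_k=2b^{k-1}-w_k=b^{k-1}-f_{k-1}$. Since $|f_k|\le w_k$ and $b\ge2$,
\[
\min\{w_{k+1},\tilde w_{k+1}\}\ge b^k-w_k\ge\tilde w_k .
\]
Thus $w_k\ge\tilde w_j$ for $j<k$, which gives $w_j+w_k\ge2^j$. Among any $m+1$ indices, the two largest are both at least $m$, so one of them has $w\ge2^{m-1}$. The $(m+1)$-th smallest $w_k$ is therefore at least $2^{m-1}$ for $m\ge1$, and $\sum_kw_k^{-2}\le1+\frac43=\frac73$. By Cauchy--Schwarz, \eqref{eq:basic} and telescoping,
\[
\sqrt{7/3}\,\|\grad f_n\|\ge\sum_k\frac{|\partial f_n/\partial x_k|}{w_k}
\ge\sum_ku_k\prod_{i>k}\sigma_i^2=1-\prod_i\sigma_i^2\ge u_1. \qedhere
\]
\end{proof}

\begin{lemma}[Gray Code Orbit]
\label{lem:orbit}
There are an orbit $\Gamma_n$ of the flow and a time $\tau_n\in[2^n,C2^n]$ with the following properties on $[-\tau_n,\tau_n]$. The first coordinate consists of $2^{n-1}$ monotone sweeps between $-3$ and $3$, and every coordinate has absolute value at most $Cn$.
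\end{lemma}
\begin{proof}
Take $\Gamma_1(t)=F^{-1}(t)$ and $\tau_1=F(3)>50$. Given $\Gamma_{k-1}$, solve
\begin{equation}
\dot x=\sech^2(x)\,w_k(\Gamma_{k-1}(\nu)),\qquad \dot\nu=\tanh x,\qquad x(0)=0,\quad\nu(0)=-\tau_{k-1}.
\label{eq:lift}
\end{equation}
By \eqref{eq:f}, $\Gamma_k(t)=(\Gamma_{k-1}(\nu(t)),x(t))$ is an orbit of the gradient flow of $f_k$.

The pair $(-x(-t),\nu(-t))$ also solves \eqref{eq:lift}. By uniqueness, $x$ is odd and $\nu$ is even. Since $x$ is strictly increasing, $\nu$ increases to infinity on $t>0$. Define $\tau_k>0$ by $\nu(\tau_k)=\tau_{k-1}$. On $[-\tau_k,\tau_k]$, the function $\nu$ traverses $[-\tau_{k-1},\tau_{k-1}]$ once downward and once upward. This doubles the number of sweeps.

For $t>0$ we have $\frac{d}{dt}F(x)=w_k\ge1$, so $\cosh^2x\ge F(x)\ge t$. It follows that $0\le1-\tanh x\le\min\{1,1/t\}$. Since $\int_0^{\tau_k}\tanh x\,dt=2\tau_{k-1}$,
\[
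2\tau_{k-1}\le\tau_k\le2\tau_{k-1}+1+\log\tau_k .
\]
As $1+\log\tau_k\le\tau_k/2$, we first get $\tau_k\le4\tau_{k-1}$, and so $\log\tau_k=O(k)$. Dividing the display by $2^k$ and summing then gives $\tau_k\le C2^k$.

On $[-\tau_n,\tau_n]$, the $k$-th coordinate of $\Gamma_n$ takes only values that the last coordinate of $\Gamma_k$ takes on $[-\tau_k,\tau_k]$. These satisfy $F(|x_k|)\le2b^{k-1}\tau_k\le C6^k$, so $|x_k|\le Ck$.
\end{proof}

The orbit lasts an exponentially long time, so Gr\"onwall's inequality would give only a doubly exponential bound on its sensitivity. The next lemma gives a bound that does not depend on time.

\begin{lemma}[Sensitivity]
\label{lem:sens}
In the coordinates $Y_k=F(x_k)$, every time-$t$ map of the flow is $(C/\delta^3)^n$-Lipschitz in the maximum norm.
\end{lemma}
\begin{proof}
For $n=1$ the flow is the translation $\dot Y_1=1$. Suppose that $M\ge1$ is a Lipschitz constant for $f_{k-1}$ at all real times. We show that $CM/\delta^3$ is one for $f_k$.

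Every orbit of $f_k$ has the form $(y(\nu(t)),x(t))$, where $y$ is an orbit of $f_{k-1}$ and
\[
\nu(0)=0,\qquad\dot\nu=\sigma,\qquad\tfrac{d}{dt}F(x)=w .
\]
Here $\sigma=\tanh x$ and $w=B+f_{k-1}(y(\nu))$, with $B=b^{k-1}$. Put $u=1-\sigma^2$.

Vary the initial point in a direction of maximum norm one in the coordinates $Y$, and write $\partial$ for the derivative along this variation. Let $\varphi=\partial F(x)$ and $\vartheta=\partial\nu$, both taken at fixed $t$. Let $\rho=\partial f_{k-1}(y(\nu))$, taken at fixed $\nu$, and let $\gamma=\|\grad f_{k-1}(y(\nu))\|^2$. Since $\sum_{j<k}w_j\le2B$, the induction hypothesis and \eqref{eq:basic} give
\[
|\rho|\le2BM,\qquad\gamma\le4B^2,\qquad\delta B\le w\le2B .
\]
The equations of motion and their variations give
\[
\dot\sigma=u^2w,\qquad\dot w=\gamma\sigma,\qquad\dot\varphi=\gamma\vartheta+\rho,\qquad\dot\vartheta=u^2\varphi .
\]

Consequently $W=\sigma\varphi-w\vartheta$ satisfies $\dot W=\sigma\rho$, so $W(t)=W(0)+\int_0^{\nu(t)}\rho\,d\nu$. Along $y$ we have the identity
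\[
f_{k-1}=\frac{d}{d\nu}\Bigl(\tfrac12\sinh^2y_{k-1}\Bigr).
\]
Applying $\partial$ shows that the integral of $\rho$ is a difference of two values of $\tanh(y_{k-1})\,\partial F(y_{k-1})$. Each has absolute value at most $M$. Also $\vartheta(0)=0$ and $|\varphi(0)|\le1$. Hence $|W|\le3M$ at all times.

Since $\sigma$ is strictly increasing, we may use it as the independent variable. Direct differentiation gives
\[
\frac{d}{d\sigma}\frac{\varphi}{w}=\frac{1}{u^2}\Bigl(\frac{\rho}{w^2}-\frac{\gamma W}{w^3}\Bigr),\qquad
\frac{d}{d\sigma}\frac{\vartheta}{\sigma}=\frac{W}{w\sigma^2},\qquad
\frac{\varphi}{w}-\frac{\vartheta}{\sigma}=\frac{W}{w\sigma}.
\]
Use the first identity on $|\sigma|\le\frac12$, and the other two on $\sigma\le-\frac12$ and $\sigma\ge\frac12$. On each of these three intervals, any two values of $\varphi/w$ differ by $O(M/(\delta^3B))$. Initially $|\varphi/w|\le1/(\delta B)$. Therefore, at all times,
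\[
|\varphi|=O(M/\delta^3),\qquad|\vartheta|=|\sigma\varphi-W|/w=O(M/(\delta^3B)).
\]
The first estimate bounds the variation of $Y_k$. For $j<k$, the variation of $Y_j$ at fixed $t$ is $\partial F(y_j)+\vartheta\,\frac{d}{d\nu}F(y_j)$. Its absolute value is at most $M+2B|\vartheta|=O(M/\delta^3)$. These derivative bounds hold on all of $\mathbb R^k$, which proves the Lipschitz bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gray}]
\emph{The objective.} Let $q_k$ be the probability of visiting the upper state of layer $k$. Then $q_1=\frac12$ and $q_{k+1}=\frac12+q_k\sigma_k/b$. Hence $q_k=w_k/(2b^{k-1})$, and
\[
J=\lambda q_{n+1}=\frac\lambda2+\frac{\lambda f_n}{2b^n}.
\]
By \eqref{eq:basic}, the absolute values of the second derivatives of $J$ have sum $O(1)$. Assumption~\ref{ass:step} therefore holds when $c$ is small.

Put $h=2\tau_n/T$ and $\lambda=4b^nh/\eta$. The hypothesis $\eta T\ge C(2b)^n$ ensures that $\lambda\le1$. Start at $x^{(0)}=\Gamma_n(-\tau_n)$, so that $R_0\le Cn$. Since $\partial J/\partial z_{k,\pm}=\pm\frac12\partial J/\partial x_k$, the iteration \eqref{eq:klcov} becomes
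\begin{equation}
x^{(t+1)}=x^{(t)}+h\grad f_n(x^{(t)})+\tilde e_t,\qquad
\|\tilde e_t\|_\infty\le\|e_t\|,\qquad
\eta\|\grad J\|=\sqrt2\,h\|\grad f_n\| .
\label{eq:euler}
\end{equation}

\emph{The perturbation.} From now on, the constants $C$ do not depend on the constant in the definition of $\Lambda$, which is chosen last. By \eqref{eq:basic} and \eqref{eq:euler}, $\eta\|\grad J\|\le C^n/T$ everywhere. Lemma~\ref{lem:ascent} gives
\begin{equation}
\sum_{t<T}\|e_t\|\le C^n\eta D\bar\beta_T\le C^n/\Lambda .
\label{eq:pert}
\end{equation}
Entropy regularization also has the form \eqref{eq:euler}, with $e_t=\eta\alpha\grad\Hcal$. By \eqref{eq:grad} with zero reward, every partial derivative of $\Hcal$ is $O(n)$. The final bound in \eqref{eq:pert} thus holds for this method when $\alpha\eta T\le1/\Lambda$.

\emph{Tracking the orbit.} We claim that
\begin{equation}
\|x^{(t)}-\Gamma_n(-\tau_n+th)\|_\infty\le\tfrac1{10}\qquad(0\le t\le T).
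\label{eq:track}
\end{equation}
Assume this at all times before $t$. For $j<t$, the point $x^{(j+1)}$ differs from the time-$h$ flow of $x^{(j)}$ by at most $C^nh^2+\|e_j\|$, by \eqref{eq:basic}. Both points are within distance one of $x^{(j)}$. Their coordinates are therefore $O(n)$, and on this range $F'\le C^n$.

Let $\Phi_\tau$ denote the flow in the coordinates $Y$. Then
\[
Y^{(t)}-\Phi_{th}(Y^{(0)})=\sum_{j<t}\Bigl[\Phi_{(t-j-1)h}(Y^{(j+1)})-\Phi_{(t-j-1)h}\bigl(\Phi_h(Y^{(j)})\bigr)\Bigr].
\]
By Lemma~\ref{lem:sens}, the maximum norm of this sum is at most
\[
(C/\delta^3)^n\Bigl(Th^2+\sum_{j<T}\|e_j\|\Bigr).
\]
We have $Th^2=4\tau_n^2/T\le C^n/\Lambda$. Together with \eqref{eq:pert}, this makes the bound at most $\frac1{10}$ once the constant in $\Lambda$ is large. Since $F'\ge1$, the claim follows at time $t$.

\emph{The conclusions.} By \eqref{eq:track}, $|x_1^{(t)}|\le3.1$. Lemma~\ref{lem:floor} and \eqref{eq:euler} give
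\[
\|\grad J(z_t)\|\ge ch/\eta\ge c\,2^n/(\eta T).
\]
For entropy regularization, $\alpha\|\grad\Hcal\|\le C^n/(\Lambda\eta T)$ is at most half of this. Part~1 follows for both methods.

The first coordinate of $\Gamma_n$ has speed at most one, and $h\le\frac1{10}$. During each sweep, the iterates therefore come within $0.2$ of one endpoint $\pm3$, then of $0$, and then of the other endpoint. The entropy of the first decision state is below $0.05$ when $|x_1|\ge2.8$ and above $0.6$ when $|x_1|\le0.2$. This proves part~2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cheb}}
\label{app:cheb}
\begin{proof}
Let $\xi_a=\cos\frac{(2a-1)\pi}{2K}$, $1\le a\le K$, be the zeros of the Chebyshev polynomial $\Cheb_K$. For a small absolute constant $c_1\le\frac12$, chosen last, set
\[
h=c_1K^2/T,\qquad\lambda=2h/\eta\le1,\qquad r_a=(1+\lambda\xi_a)/2 .
\]
All implied constants below are independent of $c_1$. A one-token objective with rewards in $[0,1]$ is $\frac52$-smooth \cite{mei}, so Assumption~\ref{ass:step} holds. Writing $\bar\xi=\sum_a\pi_a\xi_a$, the update is
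\[
\Delta z_a=h\pi_a(\xi_a-\bar\xi)+e_a .
\]

\emph{Cauchy profiles.} For $\zeta=m+iw$, let $B_a=|\xi_a-\zeta|^2$. Let $\Omega$ be the set of points $\zeta=\cos(\phi-iy)$ with $0<\phi<\pi$, $1\le Ky\le3$ and $|m|\le\frac12$. On $\Omega$ we have $|\cos\phi|\le\frac12$ and $w=\sin\phi\sinh y=\Theta(1/K)$. The identity $\Cheb_K(\cos\psi)=\cos K\psi$ gives
\begin{gather}
4^{K-1}\prod_aB_a=|\Cheb_K(\zeta)|^2=\cos^2K\phi+\sinh^2Ky,\label{eq:level}\\
\Bigl|\sum_a\frac1{\zeta-\xi_a}\Bigr|=\Bigl|\frac{\Cheb_K'(\zeta)}{\Cheb_K(\zeta)}\Bigr|\le\frac{K\coth Ky}{\sin\phi}=O(K).\label{eq:logder}
\end{gather}
For $K\ge K_0$, the two nodes adjacent to $m$ are $\Theta(1/K)$ apart and have $B_a=\Theta(K^{-2})$. Combining this with the real and imaginary parts of \eqref{eq:logder}, we obtain
\begin{equation}
\sum_a\frac{\xi_a-m}{B_a}=O(K),\qquad
\sum_a\frac1{B_a}=\Theta(K^2),\qquad
\sum_aB_a^{-3/2}\le\frac1w\sum_a\frac1{B_a}=O(K^3).
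\label{eq:sums}
\end{equation}

\emph{The invariant.} Put $U_a=e^{-z_a}$ and $Z=\sum_a1/U_a$, so that $\pi_a=1/(ZU_a)$. Initialize with $U_a=B_a$ at $\phi=\pi/2$ and $Ky=2$. We prove by induction on $t\le T$ that, for some $\zeta=\zeta_t\in\Omega$,
\begin{equation}
U_a=B_a+E_a,\qquad|E_a|\le\varepsilon_0K^{-2},\qquad|m|\le\tfrac14,\qquad\tfrac32\le Ky\le\tfrac52 .
\label{eq:inv}
\end{equation}
Here $\varepsilon_0\le1$ is an absolute constant, small enough that $\varepsilon_0K^{-2}\le B_a/2$ on $\Omega$.

Suppose that \eqref{eq:inv} holds. Then $U_a=\Theta(B_a)$ and $Z=\Theta(K^2)$. By \eqref{eq:sums},
\[
|\bar\xi-m|\le\frac1Z\Bigl(\Bigl|\sum_a\frac{\xi_a-m}{B_a}\Bigr|+2\sum_a|E_a|B_a^{-3/2}\Bigr)=O(1/K).
\]
Thus $|\xi_a-\bar\xi|=O(\sqrt{B_a})$, and $\sum_a\pi_a^2(\xi_a-\bar\xi)^2=O(K^{-2})$. The two nodes adjacent to $m$ both have probability $\Theta(1)$, and at least one of them is at distance at least $c/K$ from $\bar\xi$. Hence
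\begin{equation}
\eta\|\grad J\|=\Theta(h/K).
\label{eq:size}
\end{equation}

\emph{One step.} By Lemma~\ref{lem:ascent} and \eqref{eq:size}, $\|z_t-z_{\mathrm{old}}\|=O(Dh/K)$. Since $Dh\le1$, it follows that $|\pi_{\mathrm{old}}(a)/\pi_a-1|=O(Dh/K)$. So $|e_a|\le\rho_t\pi_a$, where $\rho_t=O(\eta D\beta_th/K)=O(h/K)$. In particular, $|\Delta z_a|=O(h\pi_a\sqrt{B_a})=O(h/K)$. Expanding the exponential gives
\begin{equation}
U_ae^{-\Delta z_a}=U_a-\frac hZ(\xi_a-\bar\xi)+O\Bigl(\frac{\rho_t}{K^2}+\frac{h^2}{K^4}\Bigr).
\label{eq:step}
\end{equation}
The main term preserves the family of profiles. Indeed, $B_a-\frac hZ(\xi_a-\bar\xi)=|\xi_a-\zeta_{t+1}|^2$, where $\zeta_{t+1}$ is defined by the increments
\[
\Delta m=\frac{h}{2Z}=O(h/K^2),\qquad
\Delta(w^2)=\frac hZ(\bar\xi-m)-(\Delta m)^2=O(h/K^3).
\]
Thus $|\zeta_{t+1}-\zeta_t|=O(h/K^2)$, and $Ky$ changes by $O(h/K)$. For $K\ge K_0$ this gives $\zeta_{t+1}\in\Omega$. We add the remainder in \eqref{eq:step} to $E_a$.

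\emph{Closing the induction.} We have $hT=c_1K^2$ and $\sum_{j\le t}\rho_j=O(c_1\eta D\bar\beta_TK)=O(c_1)$ for $t<T$. Summing over the steps taken so far gives $|E_a|=O(c_1K^{-2})$ and $|m|=O(c_1)$.

The gradient has coordinate sum zero, so $\log\prod_aU_a=-\sum_az_a$ has changed by at most $\sum_j\rho_j=O(c_1)$. By \eqref{eq:sums},
\[
\Bigl|\log\prod_a\frac{U_a}{B_a}\Bigr|\le2\sum_a\frac{|E_a|}{B_a}=O(c_1).
\]
For small $c_1$, the quantity \eqref{eq:level} is therefore within a factor two of its initial value, which lies in $[13,15]$. Hence $5.5\le\sinh^2Ky\le30$, and so $\frac32\le Ky\le\frac52$. This restores \eqref{eq:inv}.

Equation \eqref{eq:size} now gives $\|\grad J(z_t)\|=\Theta(c_1K/(\eta T))$ for all $t<T$.

The entropy is bounded below because two tokens have probability $\Theta(1)$. It is at most $C\sum_a\pi_a^{3/4}=O(\sum_a(K^2B_a)^{-3/4})$. The nodes in $[-\frac34,\frac34]$ have spacing $\Theta(1/K)$ and contribute $O(\sum_{j\ge0}(1+j^2)^{-3/4})=O(1)$. The remaining nodes contribute $O(K^{-1/2})$.
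\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:sep} and~\ref{cor:limit}}
\label{app:cor}
\begin{proof}
On the stated class, Theorem~\ref{thm:reg} has $\ell=O(n^2+n/\alpha)$, and Theorem~\ref{thm:upper} has $\kappa^2=2n$ and $N=2^n$. This gives the upper bounds in Corollary~\ref{cor:sep}. For the lower bounds, apply Theorem~\ref{thm:gray} with $b=3$, so that $\Lambda=2^{O(n)}$. An annealed schedule has $\bar\beta_T\to0$, so the hypotheses hold for all large $T$. If $\beta_t$ decays polynomially, so does $\bar\beta_T$, and they hold from some $T=2^{O(n)}$ onward. Each of the $2^{n-1}$ entropy cycles contributes more than one to the total variation.

For part~1 of Corollary~\ref{cor:limit}, take $b=2+2/n$. Then $(2b)^n\le e\,4^n$ and $\delta=2/(n+2)$, so $\Lambda=n^{O(n)}$. With $T=\lceil C4^n/\eta\rceil$, the bound on $\eta$ implies all the hypotheses of Theorem~\ref{thm:gray}. Hence $G_T^{\mathrm{cov}}\ge c/(\eta T)$, while $P$, $H$, $R_0$ and $L$ are all $O(\log(\eta T))$.

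For part~2, fix a small $\eta$, and take $D=1$, $b=3$, $T=\lceil C^n/\eta\rceil$ and $\alpha=1/(\Lambda\eta T)$. Then $P$, $H$, $R_0$ and $\log(1/\alpha)$ are all $O(n)$. By the last assertion of Theorem~\ref{thm:gray}, the trajectory has length at least $\eta T\sqrt{G_T^{\mathrm{reg}}}\ge c\,2^n$.
\end{proof}

\end{document}
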